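\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Zr}{\mathcal{Z}_{\rho}}
\newcommand{\Sj}{\mathcal{S}}
\newcommand{\Op}{\mathcal{P}}
\newcommand{\zb}{\bar{z}}
\newcommand{\pf}[1]{\smallskip\noindent\textit{\underline{#1}}:}

\title{\LARGE \bf
Counting the Thresholds of Optimal Pricing with\\ Risk-Averse CVaR Social Sensors
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Consider a profit maximizing controller that sells a service of high or low quality to social sensors. Each sensor has a binary private observation and minimizes Conditional Value-at-Risk (CVaR) at level $\alpha$. We ask how many intervals make up the set of beliefs at which the optimal price sustains social learning.

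Let $\alpha<1$ and let the two log-likelihood ratios be incommensurable. We show that for a \textit{topologically generic} discount factor above a critical value there are infinitely many intervals, and the boundary between learning and herding contains a \textit{Cantor set}. Below the critical value, for commensurable log-likelihood ratios, and for risk-neutral sensors, the discount factors with infinitely many intervals are nowhere dense. In all cases they have measure zero.

For $\alpha<1$ we also compute the logarithmic average of the number of intervals as the discount factor tends to one. For weak observations it approaches $1+(1-\alpha)(1-\beta)/\beta$, where $\beta$ is the cost of service.
\end{abstract}

\section{INTRODUCTION}

A social sensor combines a private observation with the actions of earlier sensors, and reveals only its own action. When a controller sells a service of unknown quality to such sensors, a price has one of three effects:
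\begin{compactenum}
\item[i.)] \textit{Cut-off}: the sensor does not buy.
\item[ii.)] \textit{Social learning}: the sensor buys exactly when its observation is favourable, and so reveals it.
\item[iii.)] \textit{Herding}: the sensor buys whatever it has observed.
\end{compactenum}
The optimal pricing policy thus divides the public beliefs into three regions. This paper asks how many pieces these regions have when the sensors are risk-averse.

\cite{BOOV06,BOOV08} study monopoly pricing in the herding model of \cite{BHW92,Ban92} with risk-neutral buyers. \cite{BOOV08} solves the case of symmetric binary observations, and finds parameters for which the social learning region is disconnected. \cite{BK17} introduces the model used here, in which the sensors minimize CVaR \cite{RU00}. It reduces the choice of price to three candidates, and states that the value function is convex and that each region is an interval. \cite{BK21} obtains a threshold policy for a related incentive problem with different costs. In quickest detection, where the controller only observes the sensors, \cite{Kri12} and \cite{KB16} exhibit discontinuous value functions, and policies with three and two thresholds respectively. There the cause is a discontinuity of the social learning filter at fixed prices.

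A controller that sets prices can separate risk-neutral sensors at every belief, and its value function is convex. Our starting point is that this fails under CVaR. A sufficiently pessimistic CVaR sensor values the service at its worst case after either observation, so no price separates the two. This creates a \textit{barrier} at pessimistic beliefs. We show that the barrier breaks up the herding region, which lies at the optimistic end of the belief space.

The contribution is in three parts:
\begin{compactenum}
\item For risk-averse sensors we identify a critical discount factor. Up to it the problem is a rescaled risk-neutral one. Above it the value function is discontinuous.
\item We determine when infinitely many thresholds are generic in the discount factor: exactly above the critical value, with incommensurable log-likelihood ratios. Generically the herding region then has uncountably many components. The number of thresholds is nevertheless finite for almost every discount factor.
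\item For risk-averse sensors we give a formula for the average number of social learning intervals of a patient controller. With commensurable log-likelihood ratios it gives the actual number, to within one, for every discount factor near one.
\end{compactenum}
In particular, the three-interval description of the self-interested controller in \cite[Theorem~4]{BK17} does not hold in general, and no bounded number of intervals can replace it. We know of no earlier result for this pricing problem that gives an unbounded number of thresholds. The altruistic controller of \cite{BK17} is not considered here.

\subsection*{Organization and Main Results}
Sec.~\ref{sec:model} recalls the model and locates the barrier.\\
Sec.~\ref{sec:structure} gives the critical discount factor (Theorem~\ref{thm:crit}) and the classification of policies with infinitely many thresholds (Theorem~\ref{thm:cantor}).\\
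Sec.~\ref{sec:count} counts the thresholds of a patient controller (Theorem~\ref{thm:count}). The proofs are in the appendix.

\section{CVaR Pricing Model and Controller Objective} \label{sec:model}
We use the model of \cite{BK17} with the self-interested reward. The quality $x\in\{1(\text{Low}),2(\text{High})\}$ is drawn once. The service is worth $v(1)=0$ or $v(2)=1$, and costs the controller $\beta\in(0,1)$ per sale. The public belief $\pi$ is the distribution of $x$ given all past prices and actions. We represent it by the odds
\[
z=\pi(1)/\pi(2)\in(0,\infty),
\]
so that \textit{small $z$ is optimistic}.

\subsection{Social Learning and Pricing Protocol}
For $k=1,2,\dots$, the following steps take place.
\begin{compactenum}
\item[1.] \textit{Price}: The controller, which has no private information, posts $u_k\in[0,1]$.
\item[2.] \textit{Private Observation}: Sensor $k$ observes $y_k\in\{1,2\}$. Given $x$, the observations are independent with law $B_{xy}$, where
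\[
B=\begin{bmatrix}1-q&q\\1-p&p\end{bmatrix},\quad
\lambda_1=\frac{1-q}{1-p},\quad \lambda_2=\frac qp .
\]
After observing $y$, the sensor gives low quality the probability $\eta^y(1)=\lambda_yz/(1+\lambda_yz)$.
\item[3.] \textit{Action}: Declining costs $0$. Buying at price $u$ costs
\[
\text{CVaR}_\alpha(u-v(x))=u-\max\{0,\,1-\eta^y(1)/\alpha\},
\]
where $\alpha\in(0,1]$, and $\alpha=1$ is risk neutrality. As in \cite[Lemma~8]{BK17}, the sensor buys if and only if $u\le 1-\eta^y(1)/\alpha$. This rule minimizes its cost for every $u\in[0,1]$. Write
\[
u^L(z)=1-\frac{\eta^{1}(1)}{\alpha},\qquad u^H(z)=1-\frac{\eta^{2}(1)}{\alpha}.
\]
\item[4.] \textit{Public Belief Update}: If $u^L(z)<u_k\le u^H(z)$, the action reveals $y_k$ and $z$ becomes $\lambda_{y_k}z$. Otherwise $z$ is unchanged.
\end{compactenum}
A revealing price exists if and only if $u^H(z)\ge0$, that is,
\begin{equation}\label{eq:barrier}
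z\le \zb:=\frac{\alpha}{(1-\alpha)\lambda_2}.
\end{equation}
We call $\zb$ the \textit{barrier}\footnote{Subsidies would not remove the barrier. For $z>\zb$ the cost of buying is $u$ after either observation, for every real $u$. What matters is that these sensors break the tie at $u=0$ without regard to their observation, as they do in Step~3.}. For $\alpha=1$ it is infinite.

\subsection{Controller Objective}
The controller earns $u_k-\beta$ when sensor $k$ buys, and maximizes its expected earnings with discount factor $\rho\in(0,1)$. Among prices with the same effect the highest is best. A price that reveals nothing leaves the belief unchanged, and so stays optimal if it is optimal once. Hence the value function is the unique bounded solution of
\begin{align}
V&=\max\{0,Q^L,Q^H\},\qquad Q^L=\frac{u^L-\beta}{1-\rho},\label{eq:bellman}\\
Q^H&=(u^H-\beta)\phi+\rho\big[\phi V(\lambda_2z)+(1-\phi)V(\lambda_1z)\big].\nonumber
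\end{align}
Here $\phi=(p+qz)/(1+z)$ is the probability of $y=2$, and $Q^H$ is replaced by $-\infty$ for $z>\zb$. The cut-off, social learning and herding regions are
\begin{gather*}
\Rg_1=\{V=0\},\qquad \Rg_2=\{Q^H>\max\{0,Q^L\}\},\\
\Rg_3=\{V=Q^L\}.
\end{gather*}
They partition $(0,\infty)$; see Lemma~\ref{lem:stop}. We study
\[
N(\rho)=\text{number of connected components of }\Rg_2
\]
and the indifference set $\Zr=\{z: Q^H(z)=Q^L(z)\}$.

A belief $s\in\Rg_2$ is a \textit{reversal} if $Q^L>\max\{0,Q^H\}$ on some interval $(s,s+\delta)$. At a reversal, every optimal policy switches from herding back to learning as the belief becomes more optimistic.

\section{Structure of the Optimal Pricing Regions} \label{sec:structure}
In this section $\alpha,\beta,B$ are fixed and $\rho$ varies.

\subsubsection*{Assumptions}
\begin{compactenum}
\item[(A1)] $0<q<p<1$; that is, $B$ has positive entries and a positive determinant. This is assumed throughout the paper.
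\item[(A2)] The sensors are risk-averse: $\alpha<1$.
\item[(A3)] $B$ is \textit{non-arithmetic}: $\log\lambda_1/\log\lambda_2$ is irrational.
\end{compactenum}
(A3) holds for all $(p,q)$ outside countably many curves. If it fails, $B$ is \textit{arithmetic}, and its \textit{span} is the largest $d$ such that $\log\lambda_1,\log\lambda_2\in d\mathbb{Z}$. Put
\[
\kappa=\alpha(1-\beta).
\]

\begin{theorem}\label{thm:crit}
Under (A1) and (A2) there is a $\rho_c\in(0,1)$ with the following properties.
\begin{compactenum}
\item[i.)] If $\rho\le\rho_c$, then $\alpha V$ is the value function for risk-neutral sensors and cost of service $1-\kappa$. It is convex in $\pi$.
\item[ii.)] If $\rho>\rho_c$, then $\Rg_1=(\zb,\infty)$ and $V$ is discontinuous at $\zb$. Under (A3), the discontinuities of $V$ are dense in $(\zb\lambda_2/\lambda_1,\zb]$.
\item[iii.)] If $\beta<(1-\alpha)(p-q)$, then
\[
\rho_c\le\frac{\beta}{(1-\alpha)(p-q)-\beta}.
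\]
\end{compactenum}
\end{theorem}

For $\alpha=1$ we set $\rho_c=1$. Let $\mathcal{E}=\{\rho\in(0,1):N(\rho)=\infty\}$.

\begin{theorem}\label{thm:cantor}
Assume (A1).
\begin{compactenum}
\item[i.)] Under (A2) and (A3), there is a dense $G_\delta$ subset $\mathcal{G}$ of $(\rho_c,1)$ such that for every $\rho\in\mathcal{G}$ there are infinitely many reversals, $N(\rho)=\infty$, the common boundary of $\Rg_2$ and $\Rg_3$ contains a Cantor set\footnote{A Cantor set is a non-empty compact set with empty interior and no isolated point. A $G_\delta$ set is a countable intersection of open sets. We call a property generic if it holds on a dense $G_\delta$ set.}, and $\Rg_3$ has uncountably many components. For each $n$, there are at least $n$ reversals for all $\rho$ in an open dense subset of $(\rho_c,1)$.
\item[ii.)] $\mathcal{E}\cap(0,\rho_c)$ is nowhere dense. If (A2) or (A3) fails, then $\mathcal{E}$ is nowhere dense.
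\item[iii.)] In all cases $\int_0^1N(\rho)\,d\rho<\infty$. In particular $\mathcal{E}$ has Lebesgue measure zero.
\end{compactenum}
\end{theorem}

\subsubsection*{\underline{Discussion}}\
For $\rho>\rho_c$ the controller would like to go on experimenting past the barrier, but cannot. Suppose that some sequence of observations leads from $s$ exactly to $\zb$ through $\Rg_2$. From $s$ the controller survives this sequence. From any more pessimistic belief it does not. So $Q^H$ jumps at $s$, while $Q^L$ is continuous. If the controller is nearly indifferent at $s$, the jump produces a reversal.

Under (A3) these jumps are dense near the edge of the social learning region. Each reversal creates a new point of indifference, and a smaller jump can split that point again. For generic $\rho$ the splitting never ends. The proof is a Baire category argument and does not exhibit a particular $\rho\in\mathcal{G}$.

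The controller need not be patient for this to happen, since $\rho_c\to0$ as $\beta\to0$. Also, although $\mathcal{G}$ has measure zero, under (A2) and (A3) every subinterval of $(\rho_c,1)$ contains a whole interval of discount factors with more than any given number of reversals.

\section{Number of Thresholds for a Patient Controller} \label{sec:count}
In this section we compute the average of $N(\rho)$ as $\rho\to1$. Assume (A2), and put
\[
K=\lambda_1-\kappa,\qquad \gamma=\kappa/\zb=(1-\alpha)(1-\beta)\lambda_2 .
\]
Note that $K-\gamma>\beta$. Let $L_n=\lambda_{y_1}\cdots\lambda_{y_n}$ with $L_0=1$, and
\begin{equation}\label{eq:walk}
z_n=zL_n,\qquad T=T(z)=\inf\{n\ge0: z_n>\zb\}.
\end{equation}
With $\tE$ denoting expectation given low quality, define
\[
m(z)=\tE[\zb/z_T],\qquad \zeta=\limsup_{z\to0}m(z)\in[1/\lambda_1,1].
\]
The number $\zeta$ depends only on $B$. It is the overshoot constant of sequential analysis \cite{Sie85}. For symmetric $B$, that is $q=1-p$, we have $d=\log\lambda_1$ and $\zeta=1$.

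\begin{theorem}\label{thm:count}
Under (A1) and (A2),
\begin{equation}\label{eq:mean}
\lim_{\epsilon\to0}\frac{1}{\log(1/\epsilon)}\int_0^{1-\epsilon}\frac{N(\rho)}{1-\rho}\,d\rho=\bar N>1,
\end{equation}
where $\bar N$ is given as follows.
\begin{compactenum}
\item[Case 1.)] Non-arithmetic:
\[
\bar N=\frac{K}{K-\gamma\zeta}.
\]
\item[Case 2.)] Arithmetic with span $d$:
\[
\bar N=\frac1d\log\frac{Ke^d-\gamma\zeta}{K-\gamma\zeta}.
\]
In this case $|N(\rho)-\bar N|\le1$ for every $\rho$ sufficiently close to $1$.
\end{compactenum}
\end{theorem}

As $\lambda_1,\lambda_2\to1$ we have $\zeta\to1$, $d\to0$, $K\to1-\kappa$ and $K-\gamma\to\beta$. This gives the following limit.

\begin{corollary}\label{cor:weak}
Fix $\alpha<1$ and $\beta$. As $\lambda_1,\lambda_2\to1$,
\[
\bar N\to1+\frac{(1-\alpha)(1-\beta)}{\beta}.
\]
Hence for every $\alpha<1$ and every $n$ there are a cost $\beta$ and a symmetric $B$ such that $N(\rho)\ge n$ for all $\rho$ near $1$. \qed
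\end{corollary}

\subsubsection*{\underline{Discussion}}\
The excess of $\bar N$ over one comes from the factor $\gamma$, which vanishes at $\alpha=1$. Corollary~\ref{cor:weak} shows that any amount of risk aversion allows arbitrarily many thresholds, even with the symmetric observations of \cite{BOOV08}.

For the values $p=0.7$, $q=0.3$, $\alpha=0.3$ used in \cite{BK17}, and $\beta=0.1$, the formula gives $\bar N\approx1.10$. A patient controller then has one or two social learning intervals, and has two for about a tenth of the discount factors on the logarithmic scale. For $p=0.51$, $q=0.49$, $\alpha=0.3$ and $\beta=0.05$, it gives $\bar N\approx5.85$. Every sufficiently patient controller then has five or six intervals.

\appendix
We rewrite (\ref{eq:bellman}) as a stopping problem. In the spirit of the Gittins index \cite{Git79}, we then attach to each belief the discount factor at which the controller is indifferent there. The theorems become statements about the level sets of this index.

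Let $\Prb,\E$ refer to high quality and $\tP,\tE$ to low quality. We use (\ref{eq:walk}), with $T=\infty$ if $\alpha=1$. Stopping times are with respect to $y_1,y_2,\dots$. Since $L_n$ is the likelihood ratio,
\begin{equation}\label{eq:change}
\E[L_\tau Y;\tau<\infty]=\tE[Y;\tau<\infty]
\end{equation}
for bounded $Y$ determined at time $\tau$. The random walk $\log L_n$ has negative drift under $\Prb$ and positive drift under $\tP$. Define
\begin{align*}
\Op\psi(z)&=p\,\psi(\lambda_2z)+(1-p)\,\psi(\lambda_1z),\\
g(z)&=(1-\kappa)qz-\kappa p,\\
h(z)&=\kappa(1-p)-(1-\kappa)(1-q)z-\frac{(\lambda_1-1)z}{1+\lambda_1z}.
\end{align*}
The operator $\Op$ fixes affine functions. Direct substitution gives
\begin{equation}\label{eq:gh}
\begin{aligned}
\alpha(1+z)(u^H-\beta)\phi&=-g,\\
\alpha(1+z)(u^L-\beta)&=h-g.
\end{aligned}
\end{equation}
The function $h$ is strictly decreasing and strictly convex, with $h_0:=h(0)>0$. Let $z_h$ be its zero, and let $z_g=\kappa/((1-\kappa)\lambda_2)$ be the zero of $g$. At $z_g\lambda_2/\lambda_1$ we have $u^L=\beta$, so $h=g<0$ there. As $\kappa<\alpha$,
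\begin{equation}\label{eq:order}
z_h<z_g\lambda_2/\lambda_1<z_g<\zb .
\end{equation}
Let $f=\max\{g,h,0\}$. It is convex. Since $g'-h'(0)=\lambda_1-\kappa=K$, both $f$ and $h$ are $K$-Lipschitz, and $f(z)\le h_0+Kz$. For a stopping time $\tau\ge1$ put
\[
J_\tau(z,\rho)=\E[\rho^\tau f(zL_\tau);\tau<\infty].
\]
For fixed $\tau$ this is convex in $z$, and $K$-Lipschitz in $z$ by (\ref{eq:change}). Moreover, for $0<\rho<\rho'<1$,
\begin{equation}\label{eq:rho}
\begin{gathered}
0\le\partial_\rho J_\tau\le (h_0+Kz)(1-\rho)^{-2},\\
J_\tau(z,\rho')\ge(\rho'/\rho)J_\tau(z,\rho).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:stop}
Let $W=g+\alpha(1-\rho)(1+z)V$ and $C=\rho\Op W$.
\begin{compactenum}
\item[i.)] The map $Q\mapsto g+\alpha(1-\rho)(1+z)Q$ sends $0$ to $g$, $Q^L$ to $h$ and, for $z\le\zb$, $Q^H$ to $C$.
\item[ii.)] $W=f$ for $z>\zb$. For $z\le\zb$, $W=\max\{f,C\}$ and
\begin{equation}\label{eq:C}
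C(z,\rho)=\max_{1\le\tau\le T(z)}J_\tau(z,\rho)>0 .
\end{equation}
The first $n\ge1$ with $z_n\notin\Rg_2$ attains the maximum.
\item[iii.)] $C-g$ is strictly decreasing on $(0,\infty)$. Further, $\Rg_3=\{z<z_h:C\le h\}$, $\Rg_1\subset(z_g,\infty)$, and $\Rg_2\cap[z_h,\infty)$ is an interval containing $[z_h,z_g]$.
\end{compactenum}
\end{lemma}

\pf{Proof} Let $U=W-g$. We have $(1+z)\phi=p(1+\lambda_2z)$ and $(1+z)(1-\phi)=(1-p)(1+\lambda_1z)$. By (\ref{eq:gh}), $Q^L$ is sent to $h$, and $Q^H$ to $g-(1-\rho)g+\rho\Op U=C$. This proves (i).

Thus $W=\max\{g,h,C\}$ for $z\le\zb$, and $W=g=f>0$ for $z>\zb$. So $\rho^{n\wedge T}W(z_{n\wedge T})$ is a super-martingale under $\Prb$. Since $W\ge-\kappa p$, this gives $W(z)\ge-\kappa p\rho^n$ for all $n$. Hence $W\ge0$, and $W=\max\{f,C\}$ for $z\le\zb$. Optional stopping gives $C\ge J_\tau$ for $1\le\tau\le T$. From time $1$ on, the process is a martingale until $z_n$ first lies outside $\Rg_2$, where $W=f$. Also $\E[\rho^nW(z_n)]\to0$, because $W$ grows at most linearly. This gives equality for the stated rule. A long run of $y=2$ leads below $z_h$, so $C>0$. This proves (ii).

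Value iteration for (\ref{eq:bellman}) replaces $U$ by
\[
\max\{0,\;h-g,\;\rho\Op U-(1-\rho)g\}
\]
for $z\le\zb$, and by $0$ for $z>\zb$. This preserves the property of being non-increasing, so $U$ is non-increasing. Therefore $C-g=\rho\Op U-(1-\rho)g$ is strictly decreasing. The rest of (iii) follows from (i), $C>0$ and the signs of $g$ and $h$. \qed

\smallskip
Let $\Sj$ be the set of points $\zb\lambda_1^{-i}\lambda_2^{-j}$ with integers $i,j\ge0$, and call $i+j$ an \textit{order} of the point. For $\alpha=1$ let $\Sj=\emptyset$. Let $n(z,z')$ be the least order of a point of $\Sj$ in $[z,z')$. It is $\infty$ if there is no such point, in particular if $z'\le z$.

\begin{lemma}\label{lem:reg}
If $z,z'\le\zb$ and $1\le\tau\le T(z)$, then
\begin{equation}\label{eq:transfer}
C(z',\rho)\ge J_\tau(z',\rho)-(h_0+Kz')\rho^{\,n(z,z')}.
\end{equation}
Consequently, for $z\le\zb$, $C-Kz$ is non-increasing in $z$, and $C$ is left-continuous in $z$ and continuous outside $\Sj$.
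\end{lemma}

\pf{Proof} The rule $\tau\wedge T(z')$ is allowed in (\ref{eq:C}) at $z'$. If it differs from $\tau$, then $k=T(z')$ satisfies $k<\tau\le T(z)$. So $\zb/L_k\in[z,z')$, and $\tau>k\ge n(z,z')$. By (\ref{eq:change}), this event contributes at most $(h_0+Kz')\rho^{n(z,z')}$ to $J_\tau(z',\rho)$. This proves (\ref{eq:transfer}). Taking $\tau$ optimal at $z$ gives
\begin{equation}\label{eq:transfer2}
C(z')\ge C(z)-K|z-z'|-(h_0+Kz')\rho^{\,n(z,z')}.
\end{equation}
There are finitely many points of each order. So $n(z',z)\to\infty$ as $z'\uparrow z$, and $n(z,z')\to\infty$ as $z'\downarrow z\notin\Sj$. The claims follow by using (\ref{eq:transfer2}) in both directions. \qed

\begin{lemma}\label{lem:index}
There is a function $\nu:(0,z_h]\to[0,1)$ such that $D(z,\rho):=C(z,\rho)-h(z)$ has the sign of $\rho-\nu(z)$. It has the following properties.
\begin{compactenum}
\item[i.)] $\nu(z_h)=0$ and $1-\nu(z)\le2Kz/h_0$.
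\item[ii.)] $\nu(z)+Mz$ is non-decreasing for some constant $M$. Also, $\nu$ is left-continuous, continuous outside $\Sj$, and Lipschitz on any interval whose interior misses $\Sj$ and which is open on the left.
\item[iii.)] If $z<z_h$ and $C(\cdot,\nu(z))$ is discontinuous at $z$, then $\nu(z+)>\nu(z)$.
\item[iv.)] If $z<z'$ and $\nu(z+)>\rho>\nu(z')$, then $\nu=\rho$ at some point of $(z,z')$.
\end{compactenum}
\end{lemma}

\pf{Proof} Set $C(z,0)=0$. The rule $\tau=1$ gives $C(z,\rho)\ge\rho\Op f(z)\ge\rho c_0$, where $c_0=p\,h(\lambda_2z_h)>0$. With (\ref{eq:rho}) this yields
\begin{equation}\label{eq:growth}
D(z,\rho')-D(z,\rho)\ge c_0(\rho'-\rho),\quad 0\le\rho<\rho'<1 .
\end{equation}
Now $D$ is continuous in $\rho$ and $D(z,0)=-h(z)\le0$. Strict convexity gives $\Op f\ge\Op h>h$, so $D>0$ for $\rho$ near $1$. Hence $D(z,\cdot)$ has a unique zero $\nu(z)$, and $\nu(z_h)=0$. At that zero, $h_0-Kz\le h=C\le\nu(z)(h_0+Kz)$. This proves (i).

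By (\ref{eq:growth}), $\nu(z')-\nu(z)$ lies between $0$ and $-D(z',\nu(z))/c_0$. So (ii) follows from Lemma~\ref{lem:reg} and (\ref{eq:transfer2}), with $M=2K/c_0$. In particular $\nu(z+)\ge\nu(z)$.

Suppose $\nu(z+)=\nu(z)$. Let $z'\downarrow z$ in $D(z',\nu(z'))=0$ and use (\ref{eq:rho}). Then $D(z+,\nu(z))=0$, so $C(\cdot,\nu(z))$ is continuous at $z$. This proves (iii).

For (iv), let $t=\inf\{s>z:\nu(s)\le\rho\}$. Then $t>z$. Left-continuity gives $\nu(t)\ge\rho$, and the absence of downward jumps gives $\nu(t)\le\rho$. \qed

\smallskip
Thus $\Zr=\{\nu=\rho\}$, $\Rg_3=\{\nu\ge\rho\}$ and $\Rg_2\cap(0,z_h]=\{\nu<\rho\}$. A point $s$ with $\nu(s)<\rho<\nu(s+)$ is a reversal. By (ii), $\nu$ is differentiable almost everywhere, with $\nu'\ge-M$.

\begin{lemma}\label{lem:area}
Let $A$ be the set of $z<z_h$ such that $\nu<\nu(z)$ on some interval $(z,z+\delta)$. Then $N(\rho)=\#(A\cap\Zr)$. For every Borel function $\psi\ge0$,
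\begin{equation}\label{eq:area}
\int_0^1\psi(\rho)N(\rho)\,d\rho=\int_0^{z_h}\psi(\nu(z))\,(-\nu'(z))^+\,dz .
\end{equation}
\end{lemma}

\pf{Proof} By Lemma~\ref{lem:stop}(iii), every component of $\Rg_2$ meets $(0,z_h]$. By left-continuity it is an interval that does not contain its left end $t$, and $t>0$ by Lemma~\ref{lem:index}(i). Then $\rho\le\nu(t)\le\nu(t+)\le\rho$, so $t\in A\cap\Zr$. Conversely, each point of $A\cap\Zr$ is the left end of a component.

Let $A_{n,j}$ consist of the $z\in A\cap[j/n,(j+1)/n)$ for which one may take $\delta=1/n$. These countably many sets cover $A$. They are complements of projections of Borel sets, and hence Lebesgue measurable. For $z<z'$ in $A_{n,j}$,
\[
-M(z'-z)\le\nu(z')-\nu(z)<0,
\]
so $\nu$ agrees on $A_{n,j}$ with a Lipschitz function on $\mathbb{R}$. The area formula \cite{EG92} states that
\[
\int_{A'}\psi(\chi)|\chi'|\,dz=\int\psi(\rho)\,\#(A'\cap\{\chi=\rho\})\,d\rho
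\]
for Lipschitz $\chi$ and measurable $A'$. Make the $A_{n,j}$ disjoint, apply this to each, and sum. The left side of (\ref{eq:area}) then equals $\int_A\psi(\nu)|\nu'|\,dz$. Finally, $\{\nu'<0\}\subset A$, and $\nu'\le0$ almost everywhere on $A$. \qed

\begin{lemma}\label{lem:jump}
Assume (A2) and (A3), and let $0<w\le z_h$. There is a dense subset $\Sj_w$ of $(w/\lambda_1,\zb)$, not depending on $\rho$, with the following property. Whenever $(w,\zb]\subset\Rg_2$, the function $C$ is discontinuous at every point of $\Sj_w$, and the discontinuities of $W$ are dense in $I_0=(\zb\lambda_2/\lambda_1,\zb]$.
\end{lemma}

\pf{Proof} Write $\Delta W(z)=W(z)-W(z+)$, and similarly $\Delta C$. By Lemmas~\ref{lem:stop} and~\ref{lem:reg}, $\Delta W\ge0$ everywhere, and $\Delta W(\zb)=C(\zb)-g(\zb)>0$. Since $\Delta C=\rho\Op\Delta W$, jumps propagate in two steps:
\begin{compactenum}
\item[a.)] If $\Delta W(\lambda_yz)>0$ for some $y$, then $\Delta C(z)>0$.
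\item[b.)] If $z\in(w,\zb)$ and $\Delta C(z)>0$, then $\Delta W(z)>0$, because $C(z)>f(z)$.
\end{compactenum}
By (\ref{eq:order}), $I_0\subset(w,\zb]$. Map $s\in I_0$ to $s/\lambda_2$ if $s\le\lambda_2\zb$, and to $s/\lambda_1$ otherwise. In the coordinate $\log s$ this is the rotation by $\log(1/\lambda_2)$ of a circle of length $\log(\lambda_1/\lambda_2)$. By (A3) the rotation is irrational. So the set $\mathcal{O}$ of successive images of $\zb$ is dense in $I_0$ and omits $\zb$. By induction with (a) and (b), $\Delta C>0$ and $\Delta W>0$ on $\mathcal{O}$.

Let $\Sj_w$ consist of the points $s\lambda_1^{-k}>w/\lambda_1$ with $s\in\mathcal{O}$ and $k\ge0$. It is dense because the intervals $\lambda_1^{-k}I_0$ cover $(0,\zb]$. For such a point, $s\lambda_1^{-i}\in(w,\zb)$ for $0\le i<k$. So (a) and (b) give $\Delta C(s\lambda_1^{-k})>0$. \qed

\pf{Proof of Theorem~\ref{thm:crit}}\\
By (\ref{eq:rho}) and (\ref{eq:C}), $C(\zb,\rho)$ is continuous and strictly increasing in $\rho$, and it tends to $0<g(\zb)$ as $\rho\to0$. Start from $\zb$ and let $\tau=n\wedge T$, where $\zb\lambda_2^n<z_g$. Then $\E f(z_\tau)>\E g(z_\tau)=g(\zb)$, so $C(\zb,\rho)>g(\zb)$ for $\rho$ near $1$. Define $\rho_c\in(0,1)$ by $C(\zb,\rho_c)=g(\zb)$.
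\begin{compactenum}
\item[i.)] Let $\rho\le\rho_c$. By Lemma~\ref{lem:stop}(iii), $C<g$ beyond $\zb$. So $W=\max\{g,h,\rho\Op W\}$ on all of $(0,\infty)$. The risk-neutral problem with cost $1-\kappa$ has the same $g$ and $h$, and no barrier. By Lemma~\ref{lem:stop}(i), the bounded function $\alpha V$ solves its Bellman equation. The two problems therefore have the same $W$ and $C$, and
\begin{equation}\label{eq:free}
C=\sup_{\tau\ge1}J_\tau\qquad(\rho\le\rho_c).
\end{equation}
Hence $U=W-g$ is convex in $z$. So $V$, a positive multiple of $\pi(2)U(\pi(1)/\pi(2))$, is convex in $\pi$.
\item[ii.)] Let $\rho>\rho_c$. By Lemma~\ref{lem:stop}(iii), $C>g$ on $(0,\zb]$. So $[z_h,\zb]\subset\Rg_2$, $\Rg_1=(\zb,\infty)$ and $V(\zb)>0=V(\zb+)$. Under (A3), apply Lemma~\ref{lem:jump} with $w=z_h$.
\item[iii.)] At $\lambda_2\zb$ we have $\pi(1)=\alpha$, and so $u^H\phi=\phi-q=(1-\alpha)(p-q)$. Hence $V(\lambda_2\zb)\ge(1-\alpha)(p-q)-\beta$. Since $u^H(\zb)=0$,
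\[
Q^H(\zb)\ge\phi(\zb)\,[\rho V(\lambda_2\zb)-\beta].
\]
This is positive when $\rho$ exceeds the stated bound, and $Q^H(\zb)>0$ means $\rho>\rho_c$. \qed
\end{compactenum}

\pf{Proof of Theorem~\ref{thm:cantor}}\\
\textit{Part (i).} For each open interval $I\subset(0,z_h)$ with rational ends, let
\[
O_I=\bigcup_{s\in I}\big(\nu(s),\nu(s+)\big).
\]
This set is open, so its boundary $\partial O_I$ is closed and nowhere dense. Obtain $\mathcal{G}$ from $(\rho_c,1)$ by removing every $\partial O_I$, and the countably many values $\nu(s),\nu(s+)$ with $s\in\Sj\cap(0,z_h)$. By Baire's theorem $\mathcal{G}$ is a dense $G_\delta$. Fix $\rho\in\mathcal{G}$.

Suppose that $t_n\to t\in(0,z_h]$ and $\nu(t_n)\to\rho$. Then $t<z_h$ and $\rho\in\{\nu(t),\nu(t+)\}$. So $t\notin\Sj$, $\nu$ is continuous at $t$, and $t\in\Zr$. Together with Lemma~\ref{lem:index}(i), this shows that $\Zr$ is compact and consists of continuity points of $\nu$. It is non-empty by Lemma~\ref{lem:index}(i) and (iv). Let $w=\max\Zr$. By Lemma~\ref{lem:index}(iv), $\nu<\rho$ on $(w,z_h]$. The observation about sequences then gives
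\begin{equation}\label{eq:gap}
\sup_{[w',z_h]}\nu<\rho\qquad\text{for all }w'\in(w,z_h).
\end{equation}

\textit{Claim: if $z\in\Zr\cap(w/\lambda_1,w]$ and $z\in I$, then $\rho\in O_I$.}
Choose $w'$ with $w<w'<\min\{\lambda_1z,z_h\}$. Let $\rho_0<\rho$ be the larger of $\rho_c$ and the supremum in (\ref{eq:gap}). For every discount factor above $\rho_0$ we have $(w',\zb]\subset\Rg_2$. Since $z>w'/\lambda_1$, there are $t_n\in\Sj_{w'}\cap I$ with $t_n\to z$. Then $\nu(t_n)\to\rho$, so $\nu(t_n)>\rho_0$ for large $n$. Apply Lemma~\ref{lem:jump} with the discount factor $\nu(t_n)$, and then Lemma~\ref{lem:index}(iii). This gives $\nu(t_n+)>\nu(t_n)$. So $\nu(t_n)$ lies in the closure of $O_I$, and so does $\rho$. As $\rho\notin\partial O_I$, the claim follows.

Thus every neighbourhood of such a $z$ contains a point $s$ with
\begin{equation}\label{eq:rev}
\nu(s)<\rho<\nu(s+).
\end{equation}
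Since $s\ne z$, it contains infinitely many. Each is a reversal and is the right end of its own component of $\Rg_2$, so $N(\rho)=\infty$. By Lemma~\ref{lem:index}(iv) there is a point of $\Zr$ between any two of them. So $z$ is not isolated in $\Zr$.

No $s\ge w$ satisfies (\ref{eq:rev}). Taking $z=w$, we may therefore fix $s\in(w/\lambda_1,w)$ that does. As $s\notin\Zr$, the set $\Zr\cap[s,w]$ is compact, non-empty and without isolated points. Each of its points lies in $\Rg_3$ and is a limit of points of $\Rg_2$. So it is a Cantor set in the common boundary, and each of its uncountably many points is an end of a component of $\Rg_3$. A component has at most two ends, so there are uncountably many components.

Finally, the set of $\rho\in(\rho_c,1)$ for which (\ref{eq:rev}) has at least $n$ solutions is open and contains $\mathcal{G}$.

\smallskip\noindent
\textit{Part (ii).} Fix $[\rho_1,\rho_2]\subset(0,1)$, with $\rho_2<\rho_c$ unless $B$ is arithmetic and $\alpha<1$. It suffices to show that $\mathcal{E}\cap[\rho_1,\rho_2]$ lies in a compact null set. By Lemma~\ref{lem:index}(i), the sets $\Zr$ for these $\rho$ lie in one interval $[\underline z,z_h]$ with $\underline z>0$.

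This interval is covered by finitely many pieces, on each of which $C$ agrees with a function
\[
\hat C(z,\rho)=\sup_{\tau\in\mathcal{T}}J_\tau(z,\rho),
\]
where the family $\mathcal{T}$ contains $\tau=1$ and does not depend on $(z,\rho)$. If $\rho_2<\rho_c$, one piece suffices by (\ref{eq:free}), or by (\ref{eq:C}) when $\alpha=1$. In the arithmetic case use the \textit{cells}
\begin{equation}\label{eq:cells}
(s_{n+1},s_n],\qquad s_n=\zb e^{-nd},\quad n\ge0,
\end{equation}
on each of which the stopping time $T(z)$ does not depend on $z$.

Each $\hat C$ is defined and convex for all $z>0$, and is jointly continuous. The function $\hat D=\hat C-h$ satisfies (\ref{eq:growth}), by the same proof. Let $\mathcal{K}$ be the compact set of $(z,\rho)\in[\underline z,z_h]\times[\rho_1,\rho_2]$ such that
\[
\hat D(z,\rho)=0,\quad \hat D(t,\rho)\ge-\lambda_1^2(t-z)^2\ \text{ for all }t>0 .
\]
If $N(\rho)=\infty$, then $\Zr$ is infinite by Lemma~\ref{lem:area}. So for one of the pieces, the zeros of $\hat D(\cdot,\rho)$ accumulate at some $z\in[\underline z,z_h]$. A one-sided derivative of $\hat C$ at $z$ then equals $h'(z)$. By convexity, $\hat C(t,\rho)\ge h(z)+h'(z)(t-z)$. Since $h''\le2\lambda_1^2$, we get $(z,\rho)\in\mathcal{K}$.

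For $(z,\rho),(z',\rho')\in\mathcal{K}$ with $\rho<\rho'$,
\[
c_0(\rho'-\rho)\le\hat D(z',\rho')-\hat D(z',\rho)\le\lambda_1^2(z-z')^2 .
\]
Cut $[\underline z,z_h]$ into $n$ equal parts. The projection of $\mathcal{K}$ on the $\rho$-axis is then covered by $n$ intervals of length $O(n^{-2})$. So it is a compact null set.

\smallskip\noindent
\textit{Part (iii).} Take $\psi=1$ in (\ref{eq:area}). The right side is at most $Mz_h$. \qed

\pf{Proof of Theorem~\ref{thm:count}}\\
We use the following form of the renewal theorem \cite[Ch.~3]{Gut09}. For a random walk with bounded steps and positive drift, the overshoot over a level converges in distribution as the level tends to infinity. If the steps are arithmetic with span $d$, the level must run through multiples of $d$.

In Case~1 this gives $m(z)\to\zeta$ as $z\to0$. In Case~2, $m(s_n)$ converges, and $m(z)=m(s_n)s_n/z$ on the cell (\ref{eq:cells}). Hence
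\begin{equation}\label{eq:mcell}
m(z)=\zeta s_{n+1}/z+o(1),\qquad z\in(s_{n+1},s_n].
\end{equation}
In both cases
\begin{equation}\label{eq:slow}
m(\lambda_yz)-m(z)\to0\quad\text{as }z\to0,\quad y=1,2 .
\end{equation}

\noindent\textit{Step 1: There is a $\Lambda>1$ such that}
\begin{equation}\label{eq:comparable}
z/\Lambda<1-\nu(z)<\Lambda z\qquad\text{on }(0,z_h].
\end{equation}
The upper bound is Lemma~\ref{lem:index}(i). For the lower bound let $\sigma_0=\inf\{n\ge1:L_n\le1\}$ and $\tau=\sigma_0\wedge T$. By the signs of the drifts, $\E\sigma_0<\infty$ and $\tP(\sigma_0=\infty)>0$. Let $\ell$ be the tangent to $h$ at $z$. Then $f\ge\ell$ everywhere, and $f-\ell\ge g(\zb)$ beyond $\zb$. The martingale $z_{n\wedge T}$ is bounded by $\lambda_1\zb$, so $\E\ell(z_\tau)=h(z)$. With (\ref{eq:change}),
\begin{align*}
J_\tau(z,1)-h(z)&\ge g(\zb)\,\Prb(T<\sigma_0)\\
&\ge g(\zb)\,\frac{z}{\lambda_1\zb}\,\tP(\sigma_0=\infty).
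\end{align*}
On the other hand $J_\tau(z,\nu(z))\le h(z)$. So the left side is at most $(1-\nu(z))(h_0+K\lambda_1\zb)\,\E\sigma_0$. This proves (\ref{eq:comparable}).

Let $\sigma_*=\inf\{n:L_n\le\Lambda^{-2}\}$, which has all moments under $\Prb$. Let $\Sigma$ be the class of stopping times $\sigma$ with $1\le\sigma\le\sigma_*$ and with $L_\sigma<\Lambda^2$ on $\{\sigma<\infty\}$. At the discount factor $\nu(z)$, (\ref{eq:comparable}) gives
\[
(0,z/\Lambda^2]\subset\Rg_3\subset(0,\Lambda^2z).
\]
So $\sigma_z=\inf\{n\ge1:z_n\in\Rg_3\}$ belongs to $\Sigma$. For small $z$ we have $\nu(z)>\rho_c$, so $\Rg_1=(\zb,\infty)$, and $\sigma_z\wedge T$ attains the maximum in (\ref{eq:C}).

\smallskip\noindent\textit{Step 2: Expansions.}
Let $\sigma\in\Sigma$, $\theta(\sigma)=\tP(\sigma=\infty)$, $\tau=\sigma\wedge T(z)$ and $\rho=\nu(z)$. We claim that as $z\to0$, uniformly in $\sigma$,
\begin{align}
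J_\tau-h&=z\theta(\sigma)(K-\gamma m(z))\nonumber\\
&\qquad-(1-\rho)h_0\E\sigma+o(z),\label{eq:e1}\\
\partial_\rho J_\tau&=h_0\E\sigma+o(1),\label{eq:e2}\\
\partial_zJ_\tau-h'&=K\theta(\sigma)+o(1).\label{eq:e3}
\end{align}
The derivatives are taken at $(z,\rho)$ with $\tau$ held fixed. For small $z$, $f$ is smooth at every possible value of $z_\tau$. So $J_\tau$ is differentiable at $(z,\rho)$ by dominated convergence.

Let $H=\{T<\sigma\}$, and fix $n$. For small $z$ we have $T>n$ surely. Also $T<\infty$ almost surely under $\tP$. So, up to $\tP$-null sets, both $H$ and $\{\sigma=\infty\}$ differ from $\{\sigma>n\}$ only inside
\[
\{n<\sigma<\infty\}\subset\{L_k<\Lambda^2\text{ for some }k>n\}.
\]
The $\tP$-probability of the last event does not depend on $\sigma$, and tends to $0$ as $n\to\infty$. By the Markov property,
\[
\tE[\zb/z_T;\sigma>n]=\tE[m(zL_n);\sigma>n].
\]
Let $z\to0$, using (\ref{eq:slow}), and then let $n\to\infty$. We obtain
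\begin{equation}\label{eq:H}
\begin{aligned}
\tP(H)&=\theta(\sigma)+o(1),\\
\tE[\zb/z_T;H]&=\theta(\sigma)m(z)+o(1).
\end{aligned}
\end{equation}

Put $F(t)=f(t)-h_0-h'(0)t$. Then $F(t)=O(t^2)$ near $0$, and $F(t)=Kt-\kappa$ for $t>\zb$. Outside $H$ we have $z_\tau<\Lambda^2z$. Using $\E z_\tau=z$, (\ref{eq:change}), (\ref{eq:H}) and $\kappa=\gamma\zb$,
\begin{align*}
J_\tau(z,1)-h(z)&=\E F(z_\tau)-F(z)\\
&=z\,\tE[K-\kappa/z_T;H]+O(z^2)\\
&=z\theta(\sigma)(K-\gamma m(z))+o(z).
\end{align*}
Next, $\Prb(H)\le z/\zb$, $\tau\le\sigma\le\sigma_*$, and $f(z_\tau)$ is bounded. Outside $H$, $\tau=\sigma$ and $f(z_\tau)=h_0+O(z)$. Hence $\E[\tau f(z_\tau)]=h_0\E\sigma+o(1)$. Since $1-\rho=O(z)$,
\[
1-\rho^\tau=(1-\rho)\tau+O(z^2\tau^2),\quad \tau\rho^{\tau-1}=\tau+O(z\tau^2).
\]
Now (\ref{eq:e1}) and (\ref{eq:e2}) follow from $\E\sigma_*^2<\infty$.

Finally, $\partial_zJ_\tau=\tE[\rho^\tau f'(z_\tau)]$ by (\ref{eq:change}). Here $f'(z_\tau)=h'(0)+K\mathbf{1}_H+O(z)$. By Wald's identity,
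\[
\tE[1-\rho^\tau]\le(1-\rho)\tE T=O(z\log(1/z)).
\]
With (\ref{eq:H}) this proves (\ref{eq:e3}).

\smallskip\noindent\textit{Step 3: The index and its slope.}
Let
\[
\omega=\sup_{\sigma\in\Sigma}\frac{\theta(\sigma)}{h_0\E\sigma}.
\]
It is finite, and it is positive since $\theta(\sigma_*)>0$. The left side of (\ref{eq:e1}) is at most $0$ for every $\sigma\in\Sigma$, and equals $0$ for $\sigma_z$. Divide (\ref{eq:e1}) by $zh_0\E\sigma$, and recall that $\E\sigma\ge1$ and $K-\gamma m>\beta$. We get $\theta(\sigma_z)/(h_0\E\sigma_z)\to\omega$, and
\begin{equation}\label{eq:level}
1-\nu(z)=\omega z\,(K-\gamma m(z)+o(1)).
\end{equation}

There are at most $n+1$ points of $\Sj$ of order $n$. By the Borel--Cantelli lemma, almost every $z$ is within $n^{-3}$ of such a point for only finitely many $n$. Take a small $z\notin\Sj$ with this property, at which $\nu$ is differentiable. Then $n(z,z')\ge|z'-z|^{-1/3}$ for $z'$ near $z$. Apply (\ref{eq:transfer}) with $\tau=\sigma_z\wedge T(z)$ and the discount factor $\nu(z')$, which tends to $\nu(z)<1$. This gives
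\[
J_\tau(z',\nu(z'))-h(z')\le o(|z'-z|)\quad\text{as }z'\to z .
\]
The left side vanishes at $z'=z$ and is differentiable there, so its derivative is zero. By (\ref{eq:e2}) and (\ref{eq:e3}), as $z\to0$ outside a null set,
\begin{equation}\label{eq:slope}
-\nu'(z)=\frac{\partial_zJ_\tau-h'}{\partial_\rho J_\tau}=\omega K+o(1).
\end{equation}

\noindent\textit{Step 4: The average.}
Use (\ref{eq:area}) with $\psi(\rho)=(1-\rho)^{-1}$ for $\rho\le1-\epsilon$, and $\psi=0$ otherwise. By (\ref{eq:comparable}), the set $\{\nu\le1-\epsilon\}$ differs from $[\epsilon,z_h]$ only inside $[\epsilon/\Lambda,\Lambda\epsilon]$, where the integrand is at most $M\Lambda/z$. So (\ref{eq:level}) and (\ref{eq:slope}) give
\[
\int_0^{1-\epsilon}\frac{N(\rho)}{1-\rho}\,d\rho=\int_\epsilon^{z_h}\frac{K}{K-\gamma m(z)}\frac{dz}{z}+o\Big(\log\frac1\epsilon\Big).
\]
In Case~1, $m\to\zeta$ and (\ref{eq:mean}) follows. In Case~2, by (\ref{eq:mcell}), the average over a cell tends to
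\[
\frac1d\int_0^d\frac{K\,dt}{K-\gamma\zeta e^{-t}}=\frac1d\log\frac{Ke^d-\gamma\zeta}{K-\gamma\zeta}.
\]
In both cases $\bar N>1$, because $\gamma\zeta>0$.

\smallskip\noindent\textit{Step 5: The count in Case 2.}
By Lemma~\ref{lem:index}(ii), $\nu$ is Lipschitz on each cell. By (\ref{eq:slope}) it is strictly decreasing on $(s_{n+1},s_n]$ for large $n$. By (\ref{eq:mcell}) and (\ref{eq:level}), $\log(1-\nu)$ maps this cell onto an interval with ends
\[
b-nd+o(1)\quad\text{and}\quad b-nd+d\bar N+o(1),
\]
where $b=\log(\omega\zb e^{-d}(K-\gamma\zeta))$. By (\ref{eq:comparable}), only cells with large $n$ meet $\Zr$ when $\rho$ is near $1$. The interior of each such cell lies in $A$. So by Lemma~\ref{lem:area}, $N(\rho)$ lies between the number of these intervals whose interior contains $\log(1-\rho)$ and the number whose closure does.

Fix $\delta>0$. For $\rho$ near $1$, $N(\rho)$ is thus at least the number of integers in some open interval of length $\bar N-\delta$, and at most the number in some closed interval of length $\bar N+\delta$. For small $\delta$ this gives $\lceil\bar N\rceil-1\le N(\rho)\le\lfloor\bar N\rfloor+1$. \qed

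\begin{thebibliography}{99}

\bibitem{BOOV06}
S.~Bose, G.~Orosel, M.~Ottaviani, and L.~Vesterlund, ``Dynamic monopoly pricing and herding,'' {\em RAND Journal of Economics}, vol.~37, no.~4, pp.~910--928, 2006.

\bibitem{BOOV08}
S.~Bose, G.~Orosel, M.~Ottaviani, and L.~Vesterlund, ``Monopoly pricing in the binary herding model,'' {\em Economic Theory}, vol.~37, no.~2, pp.~203--241, 2008.

\bibitem{BHW92}
S.~Bikhchandani, D.~Hirshleifer, and I.~Welch, ``A theory of fads, fashion, custom, and cultural change as informational cascades,'' {\em Journal of Political Economy}, vol.~100, no.~5, pp.~992--1026, 1992.

\bibitem{Ban92}
A.~V. Banerjee, ``A simple model of herd behavior,'' {\em Quarterly Journal of Economics}, vol.~107, no.~3, pp.~797--817, 1992.

\bibitem{BK17}
S.~Bhatt and V.~Krishnamurthy, ``Controlled information fusion with risk-averse CVaR social sensors,'' arXiv:1712.07773, 2017.

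\bibitem{RU00}
R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional value-at-risk,'' {\em Journal of Risk}, vol.~2, no.~3, pp.~21--41, 2000.

\bibitem{BK21}
S.~Bhatt and V.~Krishnamurthy, ``Controlled sequential information fusion with social sensors,'' arXiv:1710.10546.

\bibitem{Kri12}
V.~Krishnamurthy, ``Quickest detection with social learning: Interaction of local and global decision makers,'' arXiv:1007.0571.

\bibitem{KB16}
V.~Krishnamurthy and S.~Bhatt, ``Sequential detection of market shocks using risk-averse agent based models,'' arXiv:1511.01965, 2015.

\bibitem{Sie85}
D.~Siegmund, {\em Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.

\bibitem{Git79}
J.~C. Gittins, ``Bandit processes and dynamic allocation indices,'' {\em Journal of the Royal Statistical Society, Series B}, vol.~41, no.~2, pp.~148--177, 1979.

\bibitem{EG92}
L.~C. Evans and R.~F. Gariepy, {\em Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

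\bibitem{Gut09}
A.~Gut, {\em Stopped Random Walks: Limit Theorems and Applications}, 2nd~ed. Springer, 2009.

\end{thebibliography}

\end{document}
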